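# Max-Product for Maximum Weight Matching – How Good Is a Perfect BP Matching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) for the assignment problem with weights in $[0,w_{\max}]$. The edges on which both endpoints agree form the BP matching, and we ask what its size reveals about its weight. For every fixed $t\ge4$ we construct instances in which the BP matching becomes perfect in iteration $t$ but has only a $\frac1{t-2}+o(1)$ fraction of the optimal weight, as the graph grows. Conversely, a perfect BP matching in iteration $t\geq 2$ always has a $\frac1{t-1}$ fraction, up to an additive $w_{\max}$. For every fixed even $p\ge30$, almost perfect BP matchings with about a $\frac1{p-20}$ fraction can recur every $p$ iterations, for a constant share of the convergence bound of Bayati, Shah, and Sharma. An amortized inequality shows that this trade-off between frequency and quality is asymptotically optimal as $p$ grows.

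## I. Introduction

Pearl's *belief propagation algorithm* (BP) [1] is exact on trees and is widely used as a heuristic on graphs with cycles. We consider its max-product version for the assignment problem, which asks for a perfect matching of maximum weight (MWM) in the complete bipartite graph $K_{n,n}$. In every iteration each node names one incident edge, its *belief*. The edges named by both endpoints form the *BP matching*.

Bayati, Shah, and Sharma [2] prove that the beliefs settle on the MWM after at most $\lceil 2n\,w_{\max}/\varepsilon\rceil$ iterations. Here $w_{\max}$ bounds the absolute weights, and the *uniqueness gap* $\varepsilon>0$ is the lead of the MWM over the second best perfect matching. For a large class of random weights, Salez and Shah [3] show that a bounded number of iterations gives an almost optimal assignment. Brunsch et al. [4] bound the convergence time for randomly perturbed weights.

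The study of BP matchings before convergence in the worst case is due to Holldack [5], which is the closest earlier work. He asks whether BP approximates poorly merely because too few nodes agree. He answers with BP matchings that are almost perfect, although all their completions lose a $\Theta(1/\sqrt{n\log n})$ fraction of the optimum. How much worse can a perfect or almost perfect BP matching be? The guarantees of Weiss and Freeman [6] and of Vinyals et al. [7] do not decide this, because they concern fixed points of the messages.

We give asymptotically tight answers for non-negative weights. In Theorem 2, all $2n$ nodes agree in iteration $t$ on a matching that has only about $\frac1{t-2}$ of the optimal weight, provided that $n$ is large compared with $t^2$. In Theorem 3, a similar event recurs periodically with almost perfect matchings. Theorem 4 shows that neither example can be improved substantially. Roughly speaking, if the BP matching is almost perfect in a fraction $f$ of the iterations, then one of these matchings has a fraction $f$ of the optimal weight.

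Section II states the results. Sections III, IV, and V contain the proofs of Theorems 2, 3, and 4, and Section VI lists open questions.

## II. BP for the Assignment Problem

Let $n\ge2$. We write $W(M)$ for the weight of a matching $M$ and $W_{\rm opt}$ for the weight of an MWM. We use the simplified min-sum form of BP from [2] and count iterations as in [5]. In iteration $t\ge1$, a node $u$ receives from each neighbor $v$ an *offer* $m^t_{v\to u}$ and then sets its *price* $a^t_{u\to v}$ for $v$:

$$a^0_{u\to v}:=0,\qquad m^t_{v\to u}:=w_{uv}-a^{t-1}_{v\to u},\qquad a^t_{u\to v}:=\max_{v'\ne v}m^t_{v'\to u}. \tag{1}$$

Each node believes in an edge that carries its best offer. Our results hold for every way of breaking ties. Let $M_t$ be the BP matching of iteration $t$, and let $d_t:=n-|M_t|$ be the number of missing edges. A *completion* of $M_t$ is a perfect matching that contains $M_t$.

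**Theorem 1** (Holldack, [5]). *For sufficiently large $n$ and $0<\varepsilon<\frac{w_{\max}}{4(n-2)}$, there are weights in $[-2w_{\max},w_{\max}]$ such that every completion of $M_t$ has weight at most $\big(1-\Theta(1/\sqrt{n\log n})\big)W_{\rm opt}$ whenever*

$$t\le\min\Big\{(n\log n)^{\Theta(\sqrt{n/\log n})},\ \Theta\big(\sqrt{\log n/n^3}\cdot w_{\max}/\varepsilon\big)\Big\}.$$

The relative loss in Theorem 1 tends to zero, and it comes from the edges that a completion has to add. Our first example loses almost everything, although there is nothing left to add.

**Theorem 2.** *For every $t\ge4$ and every even $n\ge8$, there are non-negative weights for $K_{n,n}$ with a unique MWM such that $M_1\subsetneq M_2=\dots=M_{t-1}\subsetneq M_t$, the matching $M_t$ is perfect, and*

$$W(M_t)\le\Big(\frac1{t-2}+\frac{45t}{n}\Big)W_{\rm opt}.$$

Up to iteration $t$ this run looks like convergence, since no edge ever leaves the BP matching. Yet for $t=\lceil\sqrt n\,\rceil$, stopping at the first perfect BP matching yields only an $O(1/\sqrt n)$ fraction of the optimum. If a few edges may be missing, the effect can be repeated for a very long time.

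**Theorem 3.** *Let $p\ge30$ and $n$ be even, let $2p+2\le d\le n-4$, and let $0<\varepsilon\le w_{\max}/40$. There are weights in $[0,w_{\max}]$ for $K_{n,n}$ with uniqueness gap $\varepsilon$ such that the following holds. In every iteration $t\equiv \frac p2-5 \pmod p$ with*

$$p<t\le\frac{d\,w_{\max}}{50p^2\varepsilon}$$

*we have $d_t\le d$, and every completion of $M_t$ has weight at most*

$$\Big(\frac1{p-20}+\frac{20d}{n}\Big)W_{\rm opt}.$$

For fixed $p$ and $d/n$, this time span is a constant share of the bound in [2]. The theorem makes no claim about the iterations in between. Indeed, they cannot all be of the same kind.

**Theorem 4.** *Consider any weights in $[0,w_{\max}]$ for $K_{n,n}$. The MWM need not be unique.*

*(a) If the beliefs of the nodes in one layer form a perfect matching $M$ in iteration $t\ge2$, in particular if $M=M_t$ is perfect, then*

$$W(M)\ge\frac{W_{\rm opt}}{t-1}-w_{\max}.$$

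*(b) For all integers $0=t_0<t_1<\dots<t_k$,*

$$k\,W_{\rm opt}\le\sum_{i=1}^k(t_i-t_{i-1})\big(W(M_{t_i})+w_{\max}\big)+3w_{\max}\sum_{i=1}^kd_{t_i}.$$

In the instances of Theorem 2 we have $w_{\max}/W_{\rm opt}\to0$ for fixed $t$ and $n\to\infty$. In this regime, part (a) shows that Theorem 2 is tight up to a shift of $t$ by one.

Now suppose that $d_t\le d$ holds in $k\geq1$ given iterations among the first $T$. By part (b), one of them satisfies

$$W(M_t)\ge\frac kT\big(W_{\rm opt}-3d\,w_{\max}\big)-w_{\max}. \tag{2}$$

The instances of Theorem 3 have $W_{\rm opt}\ge n\,w_{\max}/20$. As $d/n\to0$ and $k\to\infty$, inequality (2) therefore guarantees the factor $\frac1p$ in one of the iterations named there, while the construction allows at most $\frac1{p-20}$.

Finally, the choice $t_i=i$ gives

$$\frac1T\sum_{t=1}^T\big(W_{\rm opt}-W(M_t)\big)\le\Big(1+\frac3T\sum_{t=1}^Td_t\Big)w_{\max}. \tag{3}$$

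Hence, on average over the iterations, missing edges do explain the entire loss, up to one $w_{\max}$. Adding a constant to all weights changes neither the beliefs nor the weight differences between perfect matchings. So (3) also bounds the average loss of completions in the instances of Theorem 1, with $3w_{\max}$ in place of $w_{\max}$. Those instances have $W_{\rm opt}=n\,w_{\max}/2$ and miss $O(\sqrt{n/\log n})$ edges. For these parameters, the order of the loss in Theorem 1 is the largest possible.

Two standard facts will be used. First, if all initial prices are $K$ instead of $0$, then every offer in iteration $t$ changes by $(-1)^tK$, and no belief changes. Second, call node values $y$ a *cover* if every edge has non-negative *slack* $y_u+y_v-w_{uv}$. The weight of a perfect matching equals $\sum_u y_u$ minus the total slack of its edges. By linear programming duality, every MWM has zero slack with respect to some cover.

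## III. Proof of Theorem 2

Both examples consist mainly of $N\ge2$ copies of a four-cycle, called a *gadget*. A gadget has one *inner* and one *outer* node in each layer. The *twin* of a gadget node is its neighbor of the same kind in the gadget, and its *mate* is its neighbor of the other kind. The two edges between mates have weight $x$. The inner twins are joined with weight $z$, and the outer twins with a tiny weight $\delta>0$. Every edge whose weight is not specified has weight zero.

The MWM joins mates, and we want BP to join twins. To this end we distract the outer nodes with attractive offers from outside. Meanwhile the inner twins choose each other, and the lead of their best offer over their second best grows by $z$ per iteration. Once this lead exceeds $2x$, we withdraw the distraction. The outer nodes now find their mates too expensive and choose each other as well. In this section, the distraction fades because of a price war, a phenomenon known from auction algorithms [8].

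Fix $t\ge4$, write $n=2N+4$, and set

$$x:=2t-4,\quad z:=4,\quad \delta:=\tfrac1N,\quad D:=4t,\quad K:=D(t+1),\quad s_\tau:=1+D(t-1-\tau).$$

Besides the gadget nodes, each layer contains two *hubs* and two *partners*. Each hub is assigned its own partner in the opposite layer. The edges from a hub to the opposite layer are weighted as follows.

| own partner | other partner | every outer node | every inner node |
|---|---|---|---|
| $2K+D$ | $2K-D$ | $K+s_1$ | $K+1$ |

We run BP with all initial prices equal to $K$.

**Example 1.** For $t=5$, the relevant offers to the gadget nodes are:

| iteration | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| inner node, from its twin | $3$ | $5$ | $7$ | $9$ |
| inner node, from its mate | $-55$ | $-35$ | $-15$ | $5$ |
| outer node, from either hub | $41$ | $21$ | $1$ | $-19$ |
| outer node, from its mate | $5$ | $3$ | $1$ | $-1$ |
| outer node, from its twin | $\delta-61$ | $\delta-41$ | $\delta-21$ | $\delta-1$ |

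In iteration 5 all twins choose each other, and each gadget contributes $4+\delta$ instead of $12$.

**Lemma 1** (Distraction Lemma). *Statements (a) and (b) hold in every iteration $1\le\tau\le t$, and statements (c) and (d) hold for $1\le\tau\le t-1$.*

*(a) A hub receives the offer $K+D\tau$ from its own partner. Its other offers are at most $K+D(\tau-2)$.*

*(b) A partner receives its unique best offer from its own hub. Its second best offer is $K-D\tau$.*

*(c) The two best offers to an inner node are $2\tau-1$ and $3-2\tau$. For $\tau\ge2$, the best one comes from its twin.*

*(d) The best offer to an outer node is $s_\tau$, and both hubs of the opposite layer make this offer.*

*Moreover, in iteration $t$ every gadget node receives its unique best offer from its twin.*

*Proof.* For $\tau=1$ the offers are the weights minus $K$. The claims follow from $1\le s_1\le K-D$ and $x,z,\delta<K$.

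Let $2\le\tau\le t$, and assume (a)–(d) for $\tau-1$. In iteration $\tau-1$, the price of a node equals its best offer, with the following exceptions. The price of an inner node for its twin, and the prices between a hub and its own partner, equal the second best offer. All best offers in that iteration are at least $1$. Hence every edge of weight zero carries an offer of at most $-1$ in iteration $\tau$. By (1), we obtain the following offers in iteration $\tau$. All edges that are not listed have weight zero.

- A hub receives $K+D\tau$ from its own partner and at most $K+D(\tau-2)$ from the other partner. It receives $K+s_1-s_{\tau-1}=K+D(\tau-2)$ from outer nodes and at most $K$ from inner nodes.
- A partner receives at least $K-D(\tau-4)$ from its own hub and exactly $K-D\tau>0$ from the other hub.
- An inner node receives $2\tau-1$ from its twin and $3-2\tau$ from the inner nodes of the other gadgets. It receives at most $x-s_{\tau-1}$ from outer nodes, $1-D(\tau-1)\le3-2\tau$ from hubs, and at most $-2D<3-2\tau$ from partners.
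- An outer node receives $s_\tau$ from both hubs, $\delta-s_{\tau-1}$ from its twin, and $1+2(t-1-\tau)$ from its mate.

The first two items prove (a) and (b). If $\tau\le t-1$, then $s_{\tau-1}\ge1+D$. Thus $x-s_{\tau-1}\le-2t-5<3-2\tau$, which proves (c). Also $\delta-s_{\tau-1}<0$ and $1+2(t-1-\tau)\le s_\tau$, which proves (d).

If $\tau=t$, then $s_{\tau-1}=1$. An inner node receives $2t-1$ from its twin and at most $2t-5$ from any other node. An outer node receives $\delta-1$ from its twin and at most $-1$ from any other node. ∎

*Proof of Theorem 2.* In iteration 1 all gadget nodes choose hubs, so $M_1$ consists of the four edges between hubs and their own partners. By Lemma 1, the matchings $M_2,\dots,M_{t-1}$ consist of these edges and the edges between inner twins. In iteration $t$ the outer twins join, and $M_t$ is perfect.

Assign the value $x-1$ to inner nodes, $1$ to outer nodes, $K+s_1$ to hubs, and $K+D-s_1=4D-1$ to partners. Since $x\ge4$, this is a cover. Its edges of zero slack are exactly those between mates and those between hubs and their own partners. Hence these edges form the unique MWM, and

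$$W_{\rm opt}\ge nx=2n(t-2)\ge4N(t-2).$$

On the other hand, $W(M_t)=4N+1+16t(2t+3)$. The theorem follows because $1+16t(2t+3)\le90t(t-2)$ for $t\ge4$. ∎

## IV. Proof of Theorem 3

The price war of Section III withdraws the distraction only once. We now replace it by a periodic source of offers. As in [5], we exploit that BP oscillates on a long cycle whose two perfect matchings have nearly the same weight; see also [9]. The new difficulty is that this cycle has to drive many gadgets without being disturbed by their replies. We first analyze an instance with exact ties and introduce the gap $\varepsilon$ at the end.

By scaling we may assume $w_{\max}=20$. Let $h:=p/2-9\ge6$. Let $L$ be the largest multiple of $p$ with $2L+2\le d$, so that $L\ge p$ and $d<5L$. We use $N:=(n-2L-2)/2\ge2$ gadgets with

$$x:=1,\qquad z:=1/h,\qquad\delta:=1/h^2.$$

Define an even, $p$-periodic function $\sigma$ on the integers by

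$$\sigma(j):=\begin{cases}2&\text{if }|j|<h,\\ 0&\text{if }|j|=h,\\ -3&\text{if }h<|j|\le p/2,\end{cases}$$

and put $\theta_j:=(-1)^j\sigma(j)$.

Each layer $X$ is driven by its own *clock*. The clock consists of a cycle $v_0,\dots,v_{2L-1}$, with indices modulo $2L$, and two further nodes $r$ and $r'$. The node $r$ and the nodes $v_j$ with odd $j$ lie in $X$, and the others lie in the opposite layer. We call $v_0$ and $v_p$ the *taps*. The weights are:

| edge | weight |
|---|---|
| $\{v_j,v_{j+1}\}$ | $16+\theta_j+\theta_{j+1}\in[13,19]$ |
| a tap and $r$ | $16$ |
| $\{r,r'\}$ | $16$ |
| a tap and an outer node in $X$ | $11$ |
| a tap and an inner node in $X$ | $6$ |
| $r'$ and an outer node in $X$ | $10$ |

The two clocks together occupy $2L+2$ nodes of each layer. We run BP with all initial prices equal to $8$.

We say that the clocks are *on time* in iteration $t\ge0$ if both of them satisfy the following conditions.

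- **(C1)** The price of $v_j$ for $v_{j\mp1}$ is $8+\theta_j-(-1)^t\theta_{j\pm t}$. Its price for any other node is the larger of these two numbers.
- **(C2)** The price of $r$ for $r'$ is $6+\sigma(t-1)$, and no price of $r$ is smaller.
- **(C3)** The price of $r'$ for every node other than $r$ is $10-\sigma(t-2)$.

All these prices are at least $2$. By (C1), every price of a tap equals $10-\sigma(t)$.

Suppose that the clocks are on time in iteration $t-1$. Then, in iteration $t$, an outer node receives $\sigma(t-1)+1$ from both taps and $\sigma(t-3)$ from $r'$. An inner node receives $\sigma(t-1)-4\le-2$ from both taps. All other offers from clock nodes to gadget nodes are at most $-2$. Thus the best clock offer to an outer node is

$$s_t:=\max\{\sigma(t-1)+1,\ \sigma(t-3)\}\in[-2,3].$$

With $t_k:=kp-h+1$, one period of this signal looks as follows:

$$\begin{aligned}s_{t_k}&=1, & s_{t_k+i}&\ge2 &&\text{for }1\le i\le2h+1,\\ s_{t_k+2h+2}&=0, & s_{t_k+i}&=-2&&\text{for }2h+3\le i\le p-1.\end{aligned} \tag{4}$$

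In particular, $s_t=-2$ in the 15 iterations before $t_k$. We show that the gadgets recover during this pause. Let $\mu_t$ be the smallest price that a gadget node sets in iteration $t$ for a node other than its mate.

**Lemma 2** (Recovery Lemma). *Let $t\ge0$, and let the clocks be on time in all iterations before $t$. Then $\mu_t\ge-2$. If $t\ge2$, then*

$$\mu_t\ge\min\{\mu_{t-2}+1-z,\ 1-s_{t-1}\}. \tag{5}$$

*If $t_k-4\le t\le t_k$ for some $k\ge1$, then $\mu_t\ge3$.*

*Proof.* We have $\mu_0=8$. In iteration 1 every gadget node receives two tap offers of at least $-2$, so $\mu_1\ge-2$.

Let $t\ge2$, and let $u$ be a gadget node with mate $u^*$. In iteration $t-1$, the node $u^*$ receives at most $z-\mu_{t-2}$ from gadget nodes other than $u$, and at most $s_{t-1}$ from clock nodes. Hence its offer to $u$ in iteration $t$ is at least the right-hand side of (5). This offer bounds from below all prices of $u$ for nodes other than $u^*$. This proves (5), and $\mu_t\ge-2$ follows by induction.

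If $t_k-4\le t\le t_k$, then $t\geq12$ and $s_{t-1}=s_{t-3}=\dots=s_{t-11}=-2$. Six applications of (5) give $\mu_t\ge\min\{-2+6(1-z),\,3\}=3$. ∎

**Lemma 3.** *The clocks are on time in every iteration.*

*Proof.* For $t=0$, all values in (C1)–(C3) equal $8$. Let $t\ge1$, and assume the claim for all earlier iterations. Together with Lemma 2, this shows that edges of weight zero carry offers of at most $2$ up to iteration $t$. Moreover,

$$\text{every price of an outer node in iteration }t-1\text{ is at least }\sigma(t-2)+1, \tag{6}$$

because the node has two tap offers of this size, or else $t=1$ and the price is $8$.

The node $r$ receives $6+\sigma(t-1)\ge3$ from both taps. Apart from $\{r,r'\}$, its remaining edges have weight zero. This proves (C2).

The node $r'$ receives $10-\sigma(t-2)\ge8$ from $r$. By (6), it receives less from every outer node. This proves (C3).

The offer of $v_{j\pm1}$ to $v_j$ is

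$$16+\theta_j+\theta_{j\pm1}-\big(8+\theta_{j\pm1}-(-1)^{t-1}\theta_{j\pm t}\big)=8+\theta_j-(-1)^t\theta_{j\pm t}\ge2.$$

For (C1) it suffices to show that no other offer to $v_j$ exceeds the smaller of these two. This is clear for edges of weight zero. It remains to consider a tap, whose two cycle offers equal $10-\sigma(t)\ge8$. Inner nodes offer at most $6-\mu_{t-1}\le8$. For the outer nodes and $r$ we distinguish two cases.

If $\sigma(t)\le\sigma(t-2)$, then (6) and condition (C2) for iteration $t-1$ show that they offer at most $10-\sigma(t-2)\le10-\sigma(t)$.

If $\sigma(t)>\sigma(t-2)$, then $t\in\{t_k-1,t_k,t_k+1\}$ for some $k\ge1$. Lemma 2 gives $\mu_{t-1}\ge3$ and $\mu_{t-3}\ge3$. By the first bound, outer nodes offer at most $8$. By the second, the price of $r'$ for $r$ in iteration $t-2$ is at most $7$. Hence $r$ receives at least $9$ from $r'$ in iteration $t-1$, and it offers at most $7$ to the tap in iteration $t$. ∎

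**Lemma 4.** *Let $k\ge1$ and $t=t_k+2h+3$. In iteration $t$, the offer that a gadget node receives from its twin exceeds all its other offers by at least $\delta$.*

*Proof.* Let $q_\tau$ be the smallest offer between inner twins in iteration $\tau$. Let $\rho_\tau$ be the smallest price that an inner node sets in iteration $\tau$ for a node outside its gadget. Then $\rho_\tau\ge\max\{q_\tau,\mu_\tau\}$.

Let $\tau\ge3$. In iteration $\tau-1$, an inner node receives at most $1-s_{\tau-2}$ from outer nodes and clock nodes. It receives at most $-\rho_{\tau-2}$ from the inner nodes of other gadgets. This bounds its price for its twin, and so

$$q_\tau\ge z+\min\{s_{\tau-2}-1,\ \rho_{\tau-2}\}. \tag{7}$$

Lemma 2 gives $\rho_{t_k}\ge3$. Since $s_{t_k}=1$ and $\mu_{t_k-1}\ge3$, inequality (5) gives $\rho_{t_k+1}\ge0$. Using (4), (7), and $hz=1$, induction on $i$ now yields

$$q_{t_k+i}\ge\lfloor i/2\rfloor\, z\qquad\text{for }2\le i\le2h+3.$$

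Therefore $q_{t-2}\ge1$ and $q_{t-1},q_t\ge1+z$.

Consider an outer node in iteration $t-1$. Its best clock offer is $s_{t-1}=0$. Inner nodes offer at most $1-q_{t-2}\le0$, and outer nodes offer at most $\delta-s_{t-2}<0$. Thus its price for every gadget node is exactly $0$.

In iteration $t$, all clock offers to gadget nodes are at most $-2$. An outer node receives $\delta$ from its twin, $0$ from the other outer nodes, and at most $1-q_{t-1}<0$ from inner nodes. An inner node receives at least $1+z$ from its twin, at most $1$ from outer nodes, and negative offers from the other inner nodes. The claim follows from $z\ge\delta$. ∎

*Proof of Theorem 3.* In both clocks, add $\eta:=\varepsilon/L$ to the weight of every edge $\{v_j,v_{j+1}\}$ with even $j$. Since $\varepsilon\le\frac12$, all weights remain in $[0,20]$.

Assign the value $\frac12$ to gadget nodes, $5$ to $r$, $11$ to $r'$, and $8+\theta_j+2(-1)^j+\eta/2$ to $v_j$. This is a cover with the following slacks:

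- zero on the edges between mates, the edges $\{r,r'\}$, and the increased cycle edges;
- $\eta$ on the remaining cycle edges;
- at least $\frac12$ on all other edges.

The edges of the first kind form a perfect matching. Any other perfect matching contains an edge of the third kind, or all $L$ edges of the second kind in one of the cycles. Switching exactly one cycle loses $L\eta=\varepsilon$. Hence the uniqueness gap is $\varepsilon$, and $W_{\rm opt}\ge n\ge2N$.

By induction on (1), the perturbation changes every offer in iteration $t$ by at most $t\eta$. The iterations named in the theorem have the form $t=kp+h+4=t_k+2h+3$ with $k\ge1$. They satisfy

$$t\le\frac{2d}{5p^2\varepsilon}<\frac{2L}{p^2\varepsilon}<\frac{L}{2h^2\varepsilon},$$

so $2t\eta<\delta$. By Lemma 4, the matching $M_t$ contains all edges between twins. Thus $d_t\le2L+2\le d$, and every completion has weight at most $N(z+\delta)+20d$. The theorem follows from

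$$\frac{z+\delta}2=\frac{h+1}{2h^2}\le\frac1{2h-2}=\frac1{p-20}.\qquad∎$$

## V. Proof of Theorem 4

In both examples, confidence in light edges is built up slowly and then spent in a single iteration. We show that every run of BP is subject to such a budget.

We return to the initial prices $0$. Fix an MWM $M^*$, and let $u^*$ be the node matched to $u$ in $M^*$. Let $b^t_u$ be the best offer to $u$ in iteration $t$, with $b^0_u:=0$. Define the *margin*

$$g^t(u,v):=b^t_u-a^t_{u\to v}\ge0.$$

It is positive only if $t\geq1$ and $v$ makes the unique best offer to $u$. For $t\ge1$, the recursion (1) gives

$$b^t_u+b^{t-1}_{v'}\ \ge\ a^t_{u\to v}+b^{t-1}_{v'}\ \ge\ w_{uv'}\qquad\text{for distinct neighbors }v,v'\text{ of }u, \tag{8}$$

$$b^t_u+b^{t-1}_v=w_{uv}+g^{t-1}(v,u)\qquad\text{if }u\text{ believes in }\{u,v\}\text{ in iteration }t. \tag{9}$$

The first lemma is a version of the alternating path estimate of [2]. We prove it with dual variables, as in [10].

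**Lemma 5.** *If $\{u,v\}\notin M^*$, then $g^t(u,v)\le w_{\max}$ for all $t$.*

*Proof.* Let $y$ be a cover with zero slack on $M^*$. For nodes $u,u'$ in the same layer, $y_u-y_{u'}\le w_{uu^*}-w_{u'u^*}\le w_{\max}$. For even $t$, let $\kappa_t(u)$ be minus the smallest value of $y$ in the layer of $u$. For odd $t$, let it be the largest value of $y$ in the opposite layer. Then $\kappa_t(u)+\kappa_{t-1}(u^*)\le w_{\max}$.

We claim that $a^t_{u\to u^*}\le y_u+\kappa_t(u)$ for every node $u$. This is immediate for $t\le1$. For $t\ge2$ and any neighbor $v\ne u^*$ of $u$, induction gives

$$a^{t-1}_{v\to u}\ge w_{vv^*}-a^{t-2}_{v^*\to v}\ge y_v-\kappa_t(u).$$

Hence $m^t_{v\to u}\le y_u+\kappa_t(u)$, which proves the claim.

Now let $g^t(u,v)>0$ with $v\ne u^*$. Then $b^t_u=a^t_{u\to u^*}\le y_u+\kappa_t(u)$, while $a^t_{u\to v}\ge m^t_{u^*\to u}\ge y_u-\kappa_{t-1}(u^*)$. Subtracting proves the lemma. ∎

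Let $X$ and $Y$ denote the two layers, in either order. For a matching $F$, put

$$G^t_X(F):=\sum_{\{u,v\}\in F,\ u\in X}g^t(u,v).$$

**Lemma 6** (Saving Lemma). *For every matching $F$ disjoint from $M^*$ and every $t\ge1$,*

$$G^t_X(F)\le G^{t-1}_Y(F)+W(F)+w_{\max}.$$

*Proof.* Choose $v_0\in Y$ such that $b^{t-1}_{v_0}$ is minimal. Let $\{u,v\}\in F$ with $u\in X$, $v\ne v_0$, and $g^t(u,v)>0$. Since $w_{uv_0}\ge0$, inequality (8) gives $a^t_{u\to v}\ge-b^{t-1}_{v_0}\ge-b^{t-1}_v$. By (9),

$$g^t(u,v)\le b^t_u+b^{t-1}_v=w_{uv}+g^{t-1}(v,u).$$

The bound $g^t(u,v)\le w_{uv}+g^{t-1}(v,u)$ is trivial if $g^t(u,v)=0$. At most one edge of $F$ contains $v_0$, and Lemma 5 bounds its margin. ∎

**Lemma 7** (Spending Lemma). *Let $t\ge1$ and $F_t:=M_t\setminus M^*$. Then*

$$W_{\rm opt}\le W(M_t)+(2d_t+1)w_{\max}+G^{t-1}_Y(F_t)-G^t_X(F_t).$$

*Proof.* Let $U$ be the set of nodes covered by $F_t$. For $\{u,v\}\in F_t$ with $u\in X$, set $y_u:=a^t_{u\to v}$ and $y_v:=b^{t-1}_v$. By (9) and the Saving Lemma, every $F\subseteq F_t$ satisfies

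$$\sum_{\{u,v\}\in F}(y_u+y_v)=W(F)+G^{t-1}_Y(F)-G^t_X(F)\ge-w_{\max}. \tag{10}$$

By (8), every edge $\{u,v'\}\notin F_t$ inside $U$ satisfies $y_u+y_{v'}\ge w_{uv'}\ge0$.

Let $M^*_U$ consist of the edges of $M^*$ inside $U$, and extend it arbitrarily to a perfect matching $P$ of $U$. Sum $y$ over $P$, using (10) for $F=P\cap F_t$. This gives $\sum_{u\in U}y_u\ge W(M^*_U)-w_{\max}$. The equality in (10) for $F=F_t$ then yields

$$W(M^*_U)\le W(F_t)+w_{\max}+G^{t-1}_Y(F_t)-G^t_X(F_t).$$

Every other edge of $M^*$ either belongs to $M_t$ or contains one of the $2d_t$ nodes that $M_t$ leaves uncovered. Adding the weights of these edges proves the lemma. ∎

*Proof of Theorem 4.* (a) Let $X$ be the layer whose beliefs form $M$. Set $y_u:=\min\{b^t_u,b^{t-2}_u\}$ for $u\in X$ and $y_v:=b^{t-1}_v$ for $v\in Y$. By (8) for iterations $t$ and $t-1$, this is a cover. We claim that every $\{u,v\}\in M$ with $u\in X$ satisfies

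$$y_u+y_v\le w_{uv}+g^{t-2}(u,v).$$

If $g^{t-1}(v,u)=0$, this follows from (9) for $u$ in iteration $t$. Otherwise $v$ believes in $\{u,v\}$ in iteration $t-1$, and it follows from (9) for $v$.

The matchings $F:=M\setminus M^*$ and $M^*\setminus M$ cover the same nodes. Hence

$$W_{\rm opt}-W(M)\le G^{t-2}_X(F)\le(t-2)\big(W(M)+w_{\max}\big).$$

The last step applies the Saving Lemma $t-2$ times and uses that all margins vanish in iteration $0$. This proves (a).

(b) Let $G^t(F):=\frac12\big(G^t_X(F)+G^t_Y(F)\big)$. Averaging over the two orders of the layers shows that Lemmas 6 and 7 hold with $G$ in place of $G_X$ and $G_Y$. Define the potential $\Phi_t:=G^t(F_t)\ge0$, and put $\Phi_0:=0$ and $d_0:=0$. We claim that every matching $F$ disjoint from $M^*$ satisfies

$$G^t(F)\le\Phi_t+d_t\,w_{\max}. \tag{11}$$

This is trivial for $t=0$. For $t\geq1$, let $\{u,v\}\in F$ and $g^t(u,v)>0$. If $M_t$ covers $u$, then $\{u,v\}\in F_t$, and this margin is counted in $\Phi_t$. Each of the $2d_t$ uncovered nodes contributes at most $w_{\max}/2$ by Lemma 5. This proves (11).

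For each $i$, we apply the Spending Lemma in iteration $t_i$. We then use the Saving Lemma to go back from iteration $t_i-1$ to iteration $t_{i-1}$, where we apply (11) with $F=F_{t_i}$. The result is

$$W_{\rm opt}\le(t_i-t_{i-1})\big(W(M_{t_i})+w_{\max}\big)+(2d_{t_i}+d_{t_{i-1}})\,w_{\max}+\Phi_{t_{i-1}}-\Phi_{t_i}.$$

In the sum over $i=1,\dots,k$, the potentials telescope to $-\Phi_{t_k}\le0$. This proves (b). ∎

## VI. Conclusions

For non-negative weights, and up to an additive $w_{\max}$, the worst-case approximation factor of a perfect BP matching in iteration $t\ge4$ lies between $\frac1{t-1}$ and $\frac1{t-2}$. For almost perfect BP matchings that recur with an even period $p\ge30$, the worst-case factor of the best of them lies between $\frac1p$ and $\frac1{p-20}$, up to the error terms in (2) and Theorem 3. Agreement among the nodes is therefore a weak certificate when it is rare, and a strong one when it occurs in nearly every iteration.

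Several questions remain open. We do not know whether the additive term in Theorem 4(a) is necessary, or whether the recurring matchings of Theorem 3 can be made exactly perfect. Nor do we know whether a perfect BP matching can have less than a $\Theta(1/\sqrt n)$ fraction of the optimal weight when $t$ is unrestricted.
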